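\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\YN}{\mathcal{Y}_N}
\newcommand{\YX}{\mathcal{Y}_X}
\newcommand{\MSpX}{MSp\textsuperscript{YEx}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}
\title{A Complexity Dichotomy for the Multiobjective Spanner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \emph{Multiobjective Spanner (MSp)} problem asks for all optimal trade-offs between the cost and the stretch factor of a spanner, where edge costs and lengths are independent and given in binary. We classify its complexity on every graph class that is closed under topological minors. Two families of degree-3 bounded graphs, necklaces and twisted ladders, are the only obstructions. If the class omits a member of each family, the non-dominated set and the set of extreme points can be computed in polynomial time. Otherwise, both sets can have superpolynomial size and, if $\mathbf P\neq\mathbf{NP}$, neither can be computed in output-polynomial time. On degree-3 bounded outerplanar graphs, computing either set is \textbf{NP}-hard even if there are at most four non-dominated points. This strengthens the \textbf{BUCO}-hardness result of B\"okler and Jasper and answers their question about extreme points. We also give an approximation scheme for graphs of bounded treewidth and treat the directed case.
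\end{abstract}

\section{Introduction}
A \emph{spanner} of a connected, simple graph $G=(V,E)$ is a set $S\subseteq E$ for which $(V,S)$ is connected. Leaving out edges saves cost but lengthens shortest paths. B\"okler and Jasper \cite{BJ} introduced the problem of describing this trade-off completely.

\begin{definition}[Multiobjective Spanner (MSp) Problem]
An instance consists of a connected graph $G=(V,E)$, costs $c_1\colon E\to\mathbb Z$ and lengths $c_2\colon E\to\mathbb N_+$. Let $d^S$ denote $c_2$-distance in $(V,S)$. The \emph{value vector} $f(S)$ of a spanner $S$ has the entries
\[ f_1(S)=\sum_{e\in S}c_1(e)\quad\text{and}\quad f_2(S)=\max_{u\neq v}\frac{d^S(u,v)}{d^E(u,v)}, \]
its \emph{cost} and its \emph{stretch}. The task is to list the \emph{non-dominated set} $\YN$, which consists of the componentwise minimal value vectors.
\end{definition}

A value vector is an \emph{extreme point} if it is the unique minimizer of some weighted sum of the objectives with positive weights. Listing the set $\YX\subseteq\YN$ of extreme points is the problem \MSpX. Such a listing problem is \emph{intractable} if its output is not polynomially bounded in the input size. It belongs to \textbf{OP} if it can be solved in time polynomial in the sizes of input and output together.

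Spanners of prescribed stretch go back to Peleg and Sch\"affer \cite{PS}. Finding a sparsest one is \textbf{NP}-hard \cite{Cai}, also in planar graphs \cite{Kob}. For independent costs and lengths, B\"okler, Chimani and Jasper \cite{BCJ} study approximation, and B\"achler, Chimani and Jasper \cite{BaCJ} study parameterized complexity. Approximations of non-dominated sets that are exact in one objective are investigated in \cite{HBRTV,BCJ2}.

The closest earlier work is \cite{BJ}. It shows that the MSp is intractable on degree-3 bounded outerplanar graphs. It also shows that the MSp is \textbf{BUCO}-hard on these graphs, that is, an output-polynomial algorithm would yield one for biobjective unconstrained combinatorial optimization. On general graphs, neither MSp nor \MSpX{} is in \textbf{OP} unless $\mathbf P=\mathbf{NP}$, even for \emph{unweighted} instances, in which all costs and lengths are $1$. The complexity of \MSpX{} on degree-3 bounded outerplanar graphs is left open there.

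\subsubsection{Contribution and Organisation.}
We determine on which graphs these phenomena occur. For $k\ge2$, the \emph{necklace} $\mathsf N_k$ consists of $k$ disjoint triangles $v_iv_i'w_i$, joined into a ring by \emph{links} $w_iv_{i+1}$ (indices modulo $k$). Up to one triangle, this is the graph used in \cite{BJ}. The \emph{twisted ladder} $\mathsf T_k$ consists of $k$ \emph{blocks}. Block $j$ is a 4-cycle with \emph{straight edges} $u_ju_j'$, $v_jv_j'$ and \emph{cross edges} $u_jv_j'$, $v_ju_j'$. In addition, there are \emph{links} $u_j'u_{j-1}$, $v_j'v_{j-1}$ for $2\le j\le k$ and two end edges $u_kv_k$, $u_1'v_1'$. Both families are degree-3 bounded, and necklaces are outerplanar.

A class $\mathcal G$ is \emph{closed under topological minors} if it contains every graph of which a subdivision is a subgraph of some member of $\mathcal G$. All minor-closed classes have this property, and so do the degree-3 bounded outerplanar graphs.

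\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a class of graphs that is closed under topological minors.
\begin{enumerate}
\item[(a)] If $\mathcal G$ omits some necklace and some twisted ladder, then MSp and \MSpX{} can be solved in polynomial time on $\mathcal G$.
\item[(b)] Otherwise, both problems are intractable on $\mathcal G$ and, if $\mathbf P\neq\mathbf{NP}$, neither is in \textbf{OP}.
\end{enumerate}
\end{theorem}

Part (a) covers, for example, cacti and graphs with a feedback vertex set of bounded size. After the preliminaries in Section~\ref{sec:pre}, we show in Section~\ref{sec:intr} that on necklaces already the extreme points are too many to list.

\begin{theorem}\label{thm:intr}
For every $k\ge2$ there is an instance on a necklace with $O(k^2)$ vertices and weights of $O(k^2)$ digits that has at least $2^k-1$ extreme points.
\end{theorem}

Section~\ref{sec:hard} shows that a small output does not help. This answers the question of \cite{BJ}. The section then treats twisted ladders, which completes Theorem~\ref{thm:main}(b).

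\begin{theorem}\label{thm:four}
On necklaces, and hence on degree-3 bounded outerplanar graphs, computing $\YN$ and computing $\YX$ are both \textbf{NP}-hard, even for instances with $|\YN|\le4$.
\end{theorem}

In Section~\ref{sec:tract} we prove Theorem~\ref{thm:main}(a) by a dynamic program over the path lengths that occur on cycles. Minor-closed classes with polynomially many cycles were characterized by Ding \cite{Ding}. We give a short proof of the cycle bound that we need, but claim no novelty for the bound. The dynamic program also shows that the hardness on necklaces and twisted ladders depends on large lengths.

\begin{theorem}\label{thm:tw}
On graphs of bounded treewidth, $\YN$ can be computed in time polynomial in the input size and the largest length. For $0<\varepsilon\le1$, one can compute in time polynomial in the input size and $1/\varepsilon$ a set of spanners that contains, for every spanner $S$, some $S'$ with $f_1(S')\le f_1(S)$ and $f_2(S')\le(1+\varepsilon)f_2(S)$.
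\end{theorem}

In the directed problem (diMSp) of \cite{BJ}, a spanner has to preserve reachability, and the stretch is taken over the reachable pairs. All four theorems carry over, with the restrictions imposed on the underlying simple graph. Theorems~\ref{thm:intr} and~\ref{thm:four} even hold for acyclic digraphs of maximum degree 3, whereas the \textbf{BUCO}-hardness proof in \cite{BJ} needs degree 4. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$ and compare vectors componentwise. The \emph{weights} of an edge and the \emph{value} of a path are the pair (cost, length). A graph of maximum degree 3 is a minor of $G$ if and only if $G$ contains a subdivision of it.

For $S\subseteq E$ and $e=uv\in E$, let $\rho_S(e)=d^S(u,v)/c_2(e)$ be the \emph{ratio} of $e$. A shortest $u$-$v$-path in $S$ is a \emph{detour} of $e$. The following is a variant of \cite[Lemma~2]{BJ}.

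\begin{lemma}\label{lem:ratio}
A set $S$ is a spanner if and only if all ratios are finite. In that case, $f_2(S)=\max_{e\in E}\rho_S(e)$, which is the maximum of $1$ and the ratios of the edges outside $S$.
\end{lemma}
\begin{proof}
Replacing each edge of a shortest path of $G$ by a detour shows $d^S\le\max_e\rho_S(e)\cdot d^E$. Conversely, $d^E(u,v)\le c_2(uv)$ gives $\rho_S(uv)\le f_2(S)$. Finally, $f_2(S)\geq1$, and edges of $S$ have ratio at most $1$. \qed
\end{proof}

\begin{observation}[\cite{BJ}]
Adding an edge of cost $0$ worsens neither objective. In Sections~\ref{sec:intr} and~\ref{sec:hard} we therefore only consider spanners that contain all such edges.
\end{observation}

All our lower bounds come from simulating one kind of problem. A \emph{program} $\Pi$ consists of $a\in\mathbb N_+^n$, $p,q\in\mathbb N^n$ and an integer $b$ with $1\le b<A:=\sum_ia_i$. Its set of values is
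\[ \mathcal Y(\Pi)=\{(p\tr x,\,q\tr x) : x\in\{0,1\}^n,\ a\tr x=b\}. \]
We associate with $\Pi$ the following positive integers of polynomial encoding length:
\begin{gather*}
U=1+\sum_i(p_i+q_i),\qquad R=U^2,\qquad \omega_j=10^{2n+3+j}RA\quad(j\ge0),\\
\Phi=100\,\omega_n,\qquad W=100\,\Phi,\qquad \alpha_i=Ra_i+p_i,\qquad \sigma_i=Wa_i-q_i .
\end{gather*}
For $x\in\{0,1\}^n$ let $\Delta(x)=(\alpha\tr x-Rb,\ Wb-\sigma\tr x)$. Then
\begin{equation}\label{eq:delta}
\begin{aligned}
a\tr x=b&\ \Rightarrow\ \Delta(x)=(p\tr x,q\tr x)\text{ and }0\le\Delta_2(x)<W,\\
a\tr x>b&\ \Rightarrow\ \Delta_1(x)\ge R\text{ and }\Delta_2(x)<0,\\
a\tr x<b&\ \Rightarrow\ \Delta_2(x)\ge W.
\end{aligned}
\end{equation}

\begin{definition}
Consider an MSp instance and $K,B,\ell\in\mathbb N_+$, and put $g(S)=(f_1(S)-K,\ \ell f_2(S)-B)$. A spanner $S$ is \emph{remote} if $g_1(S)+\lambda g_2(S)\ge R$ for all $\lambda\in[1,U]$. The instance \emph{encodes} $\Pi$ if
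\begin{enumerate}
\item[(E1)] for every $y\in\mathcal Y(\Pi)$ there is a spanner $S$ with $g(S)\le y$, and
\item[(E2)] every spanner $S$ is remote or satisfies $g(S)\ge y$ for some $y\in\mathcal Y(\Pi)$.
\end{enumerate}
\end{definition}

Our instances have non-negative costs and satisfy $K+R\le W$. Hence each of the following three conditions implies that $S$ is remote:
\begin{equation}\label{eq:remote}
g(S)\ge(R,0);\qquad g_2(S)\ge W;\qquad f_1(S)\ge M:=K+UB+R+\textstyle\sum_{i=1}^n\alpha_i .
\end{equation}

\begin{lemma}\label{lem:enc}
Suppose that an instance encodes $\Pi$. If $y$ is the unique minimizer of $y_1+\lambda y_2$ over $\mathcal Y(\Pi)$ for some $\lambda\in[1,U]$, then $(K+y_1,(B+y_2)/\ell)$ is an extreme point. If $\mathcal Y(\Pi)=\emptyset$, then $(K,B/\ell)$ is not a value vector.
\end{lemma}
\begin{proof}
We have $y_1+\lambda y_2\le U(U-1)<R$. By (E1), some spanner $S$ satisfies $g_1(S)+\lambda g_2(S)\le y_1+\lambda y_2$. No such spanner is remote, so (E2) gives $g(S)\ge y'$ for some $y'\in\mathcal Y(\Pi)$. Uniqueness forces $g(S)=y'=y$. Thus the stated point is the only value vector that minimizes $f_1+\lambda\ell f_2$. The second claim follows from (E2), as a spanner with $g(S)=(0,0)$ is not remote. \qed
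\end{proof}

\section{Intractability}\label{sec:intr}
We first encode an arbitrary program $\Pi$ on the necklace $\mathsf N_{n+2}$. Number its triangles $0,\dots,n+1$ and call $v_iw_i$ the \emph{base} of triangle $i$. Put
\[ \sigma_{n+1}=1,\quad \bar\sigma=\sum_{i=1}^{n+1}\sigma_i,\quad \ell=(n+3)\bar\sigma-\frac{Wb}{2},\quad K=Rb,\quad B=2\ell . \]
Since $W$ is even and $\bar\sigma\ge W(A-1)\ge Wb$, the number $\ell$ is a positive integer. Every link has length $2\bar\sigma$. For $i\in[n+1]$, all three edges of triangle $i$ have length $\sigma_i$. In triangle $0$, the base has length $\ell$ and the other two edges have lengths $\ell$ and $\ell+W$. Base $i$ costs $\alpha_i$ for $i\in[n]$, the bases $0$ and $n+1$ cost $M$, and all other edges cost $0$.

The edges of cost $0$ form a Hamiltonian cycle, so any set of bases may be left out. For $x\in\{0,1\}^n$, let $S_x$ be the spanner whose bases are those $i\in[n]$ with $x_i=1$.

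\begin{lemma}\label{lem:neck}
A missing base $i\in[n+1]$ has ratio $2$ in every spanner. Moreover,
\[ g(S_x)=\bigl(\Delta_1(x),\ \max\{0,\min\{W,\Delta_2(x)\}\}\bigr), \]
and the instance encodes $\Pi$.
\end{lemma}
\begin{proof}
The other two edges of triangle $i$ have total length $2\sigma_i$. The alternative, going around the ring, uses links and is longer. This proves the first claim.

In $S_x$, base $n+1$ is missing and has ratio $2$. The ends of base $0$ are joined by a path of length $2\ell+W$ through $v_0'$. The shortest route around the ring has length
\[ (n+2)\cdot2\bar\sigma+2\bar\sigma-\sigma\tr x=2\ell+\Delta_2(x). \]
Lemma~\ref{lem:ratio} now gives the formula. By \eqref{eq:delta} and \eqref{eq:remote}, we have $g(S_x)=(p\tr x,q\tr x)$ if $a\tr x=b$, and $S_x$ is remote otherwise. Every other spanner costs at least $M$ and is remote as well. \qed
\end{proof}

Next we choose a program whose values lie on a parabola. That parametric 0-1 programs can have superpolynomially many breakpoints was shown by Carstensen \cite{Car}. We use the standard linearization of a square.

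\begin{lemma}\label{lem:parab}
For every $k\ge2$ there is a program with $k^2+k$ variables and numbers of $O(k^2)$ digits such that every instance encoding it has at least $2^k-1$ extreme points.
\end{lemma}
\begin{proof}
Take binary variables $\xi_i,\bar\xi_i$ for $0\le i<k$ and $\pi_{ij},\tau_{ij}$ for $0\le i<j<k$, subject to
\[ \xi_i+\bar\xi_i=1\quad\text{and}\quad\bar\xi_i+\bar\xi_j+2\pi_{ij}+\tau_{ij}=2 . \]
Every choice of the $\xi_i$ extends to exactly one solution, in which $\pi_{ij}=\xi_i\xi_j$. No left-hand side exceeds $5$. Multiplying the equations by $6^0,6^1,\dots$ and adding them therefore gives one equivalent equation $a\tr x=b$, with $a\in\mathbb N_+^n$ and $1\le b<A$.

Let $z=\sum_i2^i\xi_i$ and $L=2^k-1$. Choose $p$ and $q$ so that
\[ p\tr x=\sum_i4^i\xi_i+\sum_{i<j}2^{i+j+1}\pi_{ij}=z^2\quad\text{and}\quad q\tr x=\sum_i2^i\bar\xi_i=L-z . \]
Then $U=1+L^2+L\ge2L$. For $z_0\in[L]$ and $\lambda=2z_0$, the function $z^2+\lambda(L-z)$ has the unique minimizer $z=z_0$. Lemma~\ref{lem:enc} yields $L$ distinct extreme points. \qed
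\end{proof}

Lemmas~\ref{lem:neck} and~\ref{lem:parab} together prove Theorem~\ref{thm:intr}.

For the diMSp, orient triangle $i\in[n+1]$ as $v_i\to v_i'\to w_i$ and $v_i\to w_i$, and orient triangle $0$ in the opposite way. Orient each link from $w_i$ to $v_{i+1}$. This digraph is acyclic and has maximum degree 3. Lemma~\ref{lem:ratio} holds for arcs, and the routes used in Lemma~\ref{lem:neck} are directed paths, so that lemma remains true.

\section{Non-Dominated Set and Extreme Points}\label{sec:hard}
In this section we reduce from the \textbf{NP}-complete Subset Sum problem \cite{GJ}. We regard an instance $(a,b)$, with $1\le b<A$ without loss of generality, as a program with $p=q=0$. Then $\mathcal Y(\Pi)=\{(0,0)\}$ for a yes-instance, and $\mathcal Y(\Pi)=\emptyset$ otherwise. Lemma~\ref{lem:enc} gives the following.

\begin{observation}\label{obs:ss}
Suppose that an MSp instance encodes a Subset Sum instance. If the latter is a yes-instance, then $(K,B/\ell)\in\YX\subseteq\YN$. Otherwise, $(K,B/\ell)$ lies in neither set.
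\end{observation}

It remains to keep $\YN$ small. We do so by adding solutions that dominate almost all others, an idea used for shortest paths by B\"okler, Ehrgott, Morris and Mutzel \cite{BEMM}.

\subsubsection{Necklaces.}
Consider the instance of Section~\ref{sec:intr} for $p=q=0$. By Lemma~\ref{lem:neck} and \eqref{eq:delta}, every $S_x$ has stretch $2$ or $2+W/\ell$. These spanners thus contribute at most two non-dominated points. Every other spanner costs at least $M$. If it misses a base $i\in[n+1]$, its stretch is at least $2$. It is then dominated by $S_{(1,\dots,1)}$, which costs less than $M$ and has stretch $2$ because $A>b$. Only $E$ and $E\setminus\{v_0w_0\}$ remain. Hence $|\YN|\le4$, and Observation~\ref{obs:ss} proves Theorem~\ref{thm:four}. The argument applies unchanged to the acyclic orientation.

\subsubsection{Twisted Ladders.}
We now encode an arbitrary program $\Pi$ on a degree-3 bounded minor of a twisted ladder. The choice between the straight and the cross edges of a block will represent a variable. The difficulty is that a path can also turn back inside a block. We use two chains of blocks with different weights to penalize this.

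A \emph{core} consists of blocks $n,\dots,1$, links $u_j'u_{j-1}$ and $v_j'v_{j-1}$ for all $j\in[n]$, and a closing edge $u_0v_0$. The links and the closing edge have weights $(0,1)$. We take two cores, with $(\delta,\delta')=(2,2)$ in core~1 and $(\delta,\delta')=(1,3)$ in core~2. With $\beta_j=100^j$, the weights in block $j$ are
\begin{align*}
u_ju_j'&\colon\ (0,\ \delta W\omega_j+\beta_j), & v_ju_j'&\colon\ (\delta'\omega_j,\ \beta_j),\\
v_jv_j'&\colon\ (0,\ \delta' W\omega_j+\beta_j), & u_jv_j'&\colon\ (\delta\omega_j,\ \beta_j).
\end{align*}
In core~1, we further add $\sigma_j$ to the length of $u_ju_j'$ and $\alpha_j$ to the cost of $u_jv_j'$. Apart from the terms $\delta W\omega_j$ and $\delta'W\omega_j$, the lengths in both cores sum to
\begin{equation}\label{eq:noise}
8\sum_j\beta_j+4n+2+\sum_j\sigma_j<W\omega_0 ,
\end{equation}
where $j$ ranges over $[n]$. Put $H=4\sum_j\omega_j$ and $D=4\sum_j\beta_j+4n+2+\sum_j\sigma_j$, and define
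\[ K'=H+Rb,\quad B'=WH+D-Wb,\quad o_1=(0,B'+W),\quad o_2=(K'+R,0). \]
Then $B'>0$, and $1\le b<A$ together with \eqref{eq:noise} gives
\begin{equation}\label{eq:box}
K'+R\le H+\omega_0,\qquad B'+W\le W(H+\omega_0),\qquad H+\omega_0<\Phi/20 .
\end{equation}
A \emph{core path} is a $u_n$-$v_n$-path in a core. A \emph{pair} consists of one core path from each core, and its value is the sum of their values.

\begin{lemma}\label{lem:core}
For every $y\in\mathcal Y(\Pi)$, some pair has value $(K',B')+y$. Every pair whose value is not of this form has value at least $o_1$ or at least $o_2$.
\end{lemma}
\begin{proof}
A core path uses exactly two edges in every block that it reaches. These are both straight edges, both cross edges, or the two block edges at $u_j'$ or at $v_j'$. In the last case it does not reach block $j-1$. If the two edges contribute $dW\omega_j$ to the length, apart from the terms in \eqref{eq:noise}, then they contribute at least $(4-d)\omega_j$ to the cost. The \emph{digit} $d$ lies in $\{0,2,4\}$ in core~1 and in $\{0,1,3,4\}$ in core~2. So the two digits of a pair in block $j$ sum to $4$ only if one path is straight and the other is crossed there.

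Suppose this happens in every block, and let $x_j=1$ if and only if the path in core~1 is crossed in block $j$. Every $x\in\{0,1\}^n$ arises in this way. The value of the pair is
\[ (H+\alpha\tr x,\ WH+D-\sigma\tr x)=(K',B')+\Delta(x), \]
and \eqref{eq:delta} gives the claims for these pairs.

For any other pair, let $j$ be the largest block in which it fails. Both paths reach block $j$, and their digits sum to at least $5$ or at most $3$. We have
\[ 4\sum_{i>j}\omega_i+5\omega_j=H+\omega_j-4\sum_{1\le i<j}\omega_i\ge H+\tfrac59\omega_j\ge H+\omega_0 . \]
Hence the length is at least $W(H+\omega_0)$ or the cost is at least $H+\omega_0$. Now apply \eqref{eq:box}. \qed
\end{proof}

We extend each core to an \emph{arm}. Take two \emph{rails} $r_1\dots r_8$ and $r_1'\dots r_8'$ and the edge $r_8'v_n$, with weights $(0,1)$ on all their edges. Add the \emph{gate} $r_8u_n$ with weights $(6\Phi,\,6W\Phi-15)$, and eight \emph{rungs} $r_ir_i'$. Let
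\[ Z=\{-6,-5,-3,1,2,4\}. \]
The rungs receive, in any order, the \emph{labels} $(z,0)$ for $z\in Z$, $(-1,o_1)$ and $(-1,o_2)$, where $0$ denotes the zero vector. Rung $i$ with label $(z,o)$ has weights
\[ \bigl((6+z)\Phi,\ (6-z)W\Phi-2(i-1)\bigr)+o . \]
An $r_1$-$r_1'$-path in an arm either uses exactly one rung, or it uses the gate and a core path. In the second case we give it the label $(0,o)$, where $o$ is the value of the core path. In both cases, a path with label $(z,o)$ has value $(6\Phi,6W\Phi)+z(\Phi,-W\Phi)+o$.

The rungs and the gate have length at least $W\Phi$. By \eqref{eq:noise} and \eqref{eq:box}, the total length of an arm is less than $\Gamma:=64W\Phi$. The rung with $z=-6$ costs $0$, so the edges of cost $0$ connect each arm.

To complete the graph $G$, set
\[ K=12\Phi+K',\qquad B=12W\Phi+\Gamma+B',\qquad \ell=1 . \]
Let $s$ and $t$ be the vertices $r_1$ of the two arms. Join them by an edge $e_0$ with weights $(M,1)$. Join the two vertices $r_1'$ by the \emph{middle edge}, with weights $(0,\Gamma)$. Finally, attach a new triangle to the vertex $u_0$ of core~1 by a bridge with weights $(0,1)$. Two edges of this triangle have weights $(0,1)$ and $(0,B-1)$. The third edge $e_1$ has weights $(M,1)$.

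The graph $G$ is degree-3 bounded, and it is a minor of $\mathsf T_{2n+20}$. Indeed, contracting the straight edges of a block turns it into a rung. We need $16$ rungs for the arms and two for the closing edges. Two further rungs give a 4-cycle, from which we obtain the attached triangle by one deletion and one contraction.

Every $s$-$t$-path in $G-e_0$ consists of the middle edge and an $r_1$-$r_1'$-path in each arm. If $(z,o)$ is the sum of the two labels, its value is
\begin{equation}\label{eq:path}
(K-K',\,B-B')+z(\Phi,-W\Phi)+o .
\end{equation}
By Lemma~\ref{lem:core}, for each $y\in\mathcal Y(\Pi)$ we can fix such a path of value $(K,B)+y$. Let $\mathcal P$ consist of these paths and the $64$ paths that use a rung in both arms.

\begin{lemma}\label{lem:paths}
Let $P$ be an $s$-$t$-path in $G-e_0$.
\begin{enumerate}
\item[(i)] $P$ has value $(K,B)+y$ for some $y\in\mathcal Y(\Pi)$, or cost at least $K+R$, or length at least $B+W$.
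\item[(ii)] The value of some path in $\mathcal P$ is at most the value of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:box} and \eqref{eq:path}, the cost is at least $K+R$ if $z\ge1$, and the length is at least $B+W$ if $z\le-1$. Let $z=0$. If $P$ enters both cores, we apply Lemma~\ref{lem:core}. Otherwise, its labels are $(1,0)$ and $(-1,o_i)$ for some $i$, since no two elements of $Z$ sum to $0$. Then $o=o_i$, and the claim follows again.

(ii) If $P$ uses two rungs, it lies in $\mathcal P$. If it enters both cores, then by Lemma~\ref{lem:core} its value is $(K,B)+y$, or it is at least that of a path with labels $(1,0)$ and $(-1,o_i)$. If $P$ uses exactly one rung, then $z\in Z\cup\{-1\}$. Each of these numbers is a sum of two elements of $Z$:
\begin{gather*}
-6=-3-3,\quad -5=-6+1,\quad -3=-5+2,\quad -1=-3+2,\\
1=-3+4,\quad 2=1+1,\quad 4=2+2 .
\end{gather*}
So some path with two rungs has the same $z$ and $o=0$. \qed
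\end{proof}

For a spanner $S$, let $\mu(S)$ be the maximum of $1$ and the ratios of the missing edges in the arms. The detour of such an edge stays in its arm, because leaving and re-entering the arm requires the middle edge. Thus $\mu(S)<\Gamma<B$. By Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:stretch}
f_2(S)=\max\bigl\{\mu(S),\ \ B\text{ if }e_1\notin S,\ \ d^S(s,t)\text{ if }e_0\notin S\bigr\}.
\end{equation}
If $e_0\notin S$, then $d^S(s,t)>\Gamma$, so $\mu(S)$ plays no role.

\begin{lemma}\label{lem:mu}
The function $\mu$ takes $O(n)$ different values.
\end{lemma}
\begin{proof}
Fix an arm. A missing rung or gate has ratio less than $\Gamma/(W\Phi)=64$. Now consider a missing cross edge of block $j$. Call the part of the core from $u_j,v_j$ down to the closing edge the \emph{lower part}, and call the remaining edges of the arm \emph{upper} edges. Without the rungs and the straight edges, the upper edges form two disjoint paths, which end in $u_j$ and $v_j$. Hence every $u_j$-$v_j$-path of upper edges contains a rung or a straight edge, and so has length at least $10W\omega_j$.

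The edges of cost $0$ connect the lower part. By \eqref{eq:noise}, their total length is less than $4W\sum_{i=1}^j\omega_i+W\omega_0<5W\omega_j$. The detour therefore stays in the lower part. There it has to use a straight edge of block $j$, because the end $u_j$ or $v_j$ of the missing edge has no other edge left. So the ratio lies between $W\omega_j/\beta_j=W\omega_0/10^j$ and five times this number.

These ranges are disjoint, move down as $j$ grows, and lie above $64$. If a cross edge is missing, the largest ratio in the arm is thus attained in the smallest block $j$ with a missing cross edge. All blocks below $j$ are complete, so this ratio depends only on $j$ and on which cross edges of block $j$ are missing. This gives at most $3n$ values. If no cross edge is missing, there are at most $2^9$ choices for the rungs and the gate. \qed
\end{proof}

\begin{lemma}\label{lem:ladder}
The instance encodes $\Pi$, and $|\YN|=O(n+|\mathcal Y(\Pi)|)$.
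\end{lemma}
\begin{proof}
For $P\in\mathcal P$, let $S_P$ consist of $P$ and all edges of cost $0$. If $P$ has value $(K,B)+y$ with $y\in\mathcal Y(\Pi)$, then \eqref{eq:stretch} gives $g(S_P)\le y$. This is (E1).

A spanner that contains $e_0$ or $e_1$ is remote by \eqref{eq:remote}. Let $S$ contain neither, and let $P$ be a shortest $s$-$t$-path in $S$. Then $f_1(S)\ge c_1(P)$ and $f_2(S)=\max\{B,c_2(P)\}$. Lemma~\ref{lem:paths}(i) and \eqref{eq:remote} give (E2).

For the bound, first let $e_0\notin S$. Apply Lemma~\ref{lem:paths}(ii) to a shortest $s$-$t$-path in $S$ to obtain $P'\in\mathcal P$. By \eqref{eq:stretch}, the value vector of $S_{P'}\cup(S\cap\{e_1\})$ is at most $f(S)$. These spanners thus contribute at most $2|\mathcal P|$ non-dominated points. If $e_0\in S$, then $f_2(S)\in\{B,\mu(S)\}$. Each stretch value belongs to at most one non-dominated point, so Lemma~\ref{lem:mu} finishes the proof. \qed
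\end{proof}

Now let $\mathcal G$ be as in Theorem~\ref{thm:main}(b). It contains all necklaces, or it contains all twisted ladders and hence all their degree-3 bounded minors. In either case, we can encode any program on a graph of $\mathcal G$ in polynomial time. Lemma~\ref{lem:parab} shows that both problems are intractable. For Subset Sum instances we have $|\YX|\le|\YN|=O(n)$, so an output-polynomial algorithm for either problem would run in polynomial time. By Observation~\ref{obs:ss}, it would decide Subset Sum. This proves Theorem~\ref{thm:main}(b).

For the diMSp, orient $e_0$ from $s$ to $t$ and $e_1$ arbitrarily. Replace every other edge by two opposite arcs with the same weights. The $s$-$t$-paths and the bounds on detours are unchanged, and in Lemma~\ref{lem:mu} the counts $3n$ and $2^9$ become $15n$ and $2^{18}$.

\section{Tractability}\label{sec:tract}
A detour of an edge $e$ is either $e$ itself or forms a cycle with $e$. In a graph with few cycles, only few path lengths are therefore relevant. We first bound the number of cycles and then turn this remark into an algorithm.

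\subsubsection{Counting Cycles.}
As mentioned above, the question answered by Lemma~\ref{lem:cycles} below was first studied by Ding \cite{Ding}. Our proof uses two published results.
\begin{itemize}
\item For every planar graph $F$, the graphs without an $F$-minor have bounded treewidth (Robertson and Seymour \cite{RS5}).
\item Consider a family of subgraphs of a tree, each with at most $d$ components. If at most $\nu$ of them are pairwise vertex-disjoint, then some set of at most $2d^2\nu$ vertices meets all of them (Alon \cite{Alon}).
\end{itemize}

Fix a cycle $C$. An \emph{ear} is a path with two distinct ends on $C$ that shares no other vertex and no edge with $C$. Its ends divide $C$ into two \emph{segments}. A \emph{bead} is the union of an ear and one of its segments. Two ears \emph{cross} if their four ends are distinct and alternate on $C$. A \emph{cross} is the union of two vertex-disjoint crossing ears. As $G$ is simple, a cycle together with $k\ge2$ vertex-disjoint beads is a subdivision of $\mathsf N_k$.

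\begin{lemma}\label{lem:diff}
If a cycle $C'\neq C$ shares at least two vertices with $C$, then the symmetric difference of their edge sets contains a bead or a cross of $C$.
\end{lemma}
\begin{proof}
The cycle $C'$ consists of an ear $Q$ and a path $P$ with the same ends. If one segment of $Q$ shares no edge with $P$, it forms the required bead with $Q$. Otherwise, neither segment equals $P$, and so $P$ visits an inner vertex of each. On its way from one to the other, $P$ contains an ear that crosses $Q$ and is disjoint from it. \qed
\end{proof}

\begin{lemma}\label{lem:cross}
For every $k\ge2$ there is a $\kappa$ such that every graph containing a cycle with $\kappa$ vertex-disjoint crosses has an $\mathsf N_k$-minor or a $\mathsf T_k$-minor.
\end{lemma}
\begin{proof}
Suppose that there is no $\mathsf N_k$-minor. We first show:
\begin{itemize}
\item[$(*)$] Among vertex-disjoint ears, no ear $Q$ crosses $2k$ others that are pairwise crossing or pairwise non-crossing.
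\end{itemize}
Otherwise, these $2k$ ears join the two segments $C_1,C_2$ of $Q$, and their order along $C_2$ equals or reverses their order along $C_1$. Group them into $k$ consecutive pairs. Each pair, with the parts of $C_1$ and $C_2$ between its ends, is a bead of the cycle $Q\cup C_1$. These beads are disjoint, a contradiction.

Order the vertices of $C$ linearly along $C$, and pick one ear from each cross. Each ear spans an interval, and two of these intervals are disjoint, overlapping or nested. Let $h=8k^2+2k$. If $\kappa$ is large enough, Ramsey's theorem gives $h$ ears $Q_1,\dots,Q_h$ that are pairwise of the same type. Disjoint intervals give $k$ disjoint beads. Overlapping intervals give pairwise crossing ears, contrary to $(*)$. So $Q_i$ has ends $x_i,y_i$ with
\[ x_1<\dots<x_h<y_h<\dots<y_1 . \]

Let $Q_i'$ be the other ear in the cross of $Q_i$. The indices $j$ for which $Q_i'$ crosses $Q_j$ are consecutive and include $i$. By $(*)$, there are fewer than $2k$ of them. Consider the $2k$ indices $i=4k,8k,\dots,8k^2$. For each of them, $Q_i'$ crosses neither $Q_{i-2k}$ nor $Q_{i+2k}$. Both of its ends therefore lie in $X_i\cup Y_i$, where
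\[ X_i=(x_{i-2k},x_{i+2k})\quad\text{and}\quad Y_i=(y_{i+2k},y_{i-2k}). \]
All these open intervals are pairwise disjoint. If both ends of $Q_i'$ lie in the same interval, we obtain a bead that meets $C$ only in that interval. This happens for fewer than $k$ indices. So for at least $k$ indices, $Q_i$ and $Q_i'$ are crossing ears from $X_i$ to $Y_i$. Together with $C$, these $k$ crosses form a subdivision of $\mathsf T_k$. \qed
\end{proof}

\begin{lemma}\label{lem:cycles}
For fixed $k\ge2$, graphs without $\mathsf N_k$-minor and $\mathsf T_k$-minor have bounded treewidth and $|V|^{O(1)}$ cycles.
\end{lemma}
\begin{proof}
As $\mathsf N_k$ is planar, such a graph has a tree decomposition of some width $w=w(k)$. Fix a cycle $C$. For each bead or cross of $C$, the nodes whose bags meet it induce a subgraph of the tree with at most two components. By Lemma~\ref{lem:cross}, fewer than $k+\kappa$ of these subgraphs are pairwise disjoint. By Alon's theorem, some $8(k+\kappa)$ bags together meet every bead and every cross. Let $V_C$ consist of the vertices in these bags and two vertices of $C$. Then $|V_C|\le\gamma:=8(k+\kappa)(w+1)+2$.

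Suppose that a cycle $C'$ has the same edges incident with $V_C$ as $C$. Then $C'$ shares two vertices with $C$, and no edge of the symmetric difference is incident with $V_C$. So the symmetric difference contains no bead and no cross, and $C'=C$ by Lemma~\ref{lem:diff}. Thus $C$ is determined by at most $\gamma$ vertices and at most two neighbours of each. There are at most $(|V|+1)^{3\gamma}$ such descriptions. \qed
\end{proof}

\subsubsection{The Algorithm.}
We use the standard technique of storing rounded distances between separator vertices; see \cite{MRSRRH} for related bicriteria algorithms. Let $G$ have $m$ edges and treewidth at most a constant $w\ge1$. From a tree decomposition \cite{Bod} we obtain a rooted binary tree whose leaves are the edges of $G$, with the following property \cite{RS10}. Let $E_x$ be the set of leaves below a node $x$, and let $\partial x$ be the set of vertices incident with both $E_x$ and $E\setminus E_x$. Then $|\partial x|\le w+1$. For a leaf, we enlarge $\partial x$ to contain both ends of its edge.

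Let $\mathcal D$ be a finite set of positive rationals. To \emph{round} a number is to replace it by the least element of $\mathcal D\cup\{\infty\}$ that is not smaller. A \emph{table} at $x$ assigns an element of $\mathcal D\cup\{\infty\}$ to each ordered pair of distinct vertices of $\partial x$. We view it as a digraph with arc lengths. For two tables $I$ and $J$, let $(I\oplus J)_x$ be the table at $x$ that holds the rounded distances in their union.

Every $S\subseteq E$ determines \emph{inner tables} $I_x$ and \emph{outer tables} $O_x$. At a leaf $e$, the entries of $I_e$ are the rounded length of $e$ if $e\in S$, and $\infty$ otherwise. At the root, the outer table has no finite entries. For a node $x$ with children $y$ and $z$,
\begin{equation}\label{eq:tables}
I_x=(I_y\oplus I_z)_x,\qquad O_y=(O_x\oplus I_z)_y,\qquad O_z=(O_x\oplus I_y)_z .
\end{equation}
Define the \emph{estimated stretch}
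\[ \tilde f(S)=\max_{e=uv\in E}\frac{\min\{I_e(u,v),O_e(u,v)\}}{c_2(e)} . \]

\begin{lemma}\label{lem:est}
If $\tilde f(S)<\infty$, then $S$ is a spanner and $f_2(S)\le\tilde f(S)$. For every spanner $S$, the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal D$ contains the lengths of all edges and of all paths that lie on a cycle, then $\tilde f(S)=f_2(S)$.
\item[(ii)] Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(4m)$. If $\mathcal D$ consists of $1,1+\eta,(1+\eta)^2,\dots$ up to the first power above $2c_2(E)$, then $\tilde f(S)\le(1+\varepsilon)f_2(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, every entry for a pair $(u,v)$ is at least $d^S(u,v)$. The first claim follows from Lemma~\ref{lem:ratio}.

Let $P$ be a detour of $e=uv$, and let $x$ have children $y$ and $z$. A subpath of $P$ inside $E_x$ with ends in $\partial x$ splits into maximal pieces inside $E_y$ and inside $E_z$. The ends of these pieces lie in $\partial y$ and $\partial z$, respectively. Likewise, a subpath outside $E_y$ with ends in $\partial y$ splits into maximal pieces outside $E_x$ and inside $E_z$. Their ends lie in $\partial x$ and $\partial z$, respectively.

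In case (i), the length of every subpath of $P$ belongs to $\mathcal D$, so rounding never takes a number above such a length. Using \eqref{eq:tables}, induction from the leaves upwards shows the following: the length of a subpath inside $E_x$ with ends in $\partial x$ bounds the corresponding entry of $I_x$ from above. Induction from the root downwards shows the same for subpaths outside $E_x$ and the entries of $O_x$. Since $P$ equals $e$ or avoids $e$, we obtain $\min\{I_e(u,v),O_e(u,v)\}\le d^S(u,v)$.

In case (ii), the same inductions lose a factor of at most $1+\eta$ per step, and there are at most $2m$ steps in succession. As $(1+\eta)^{2m}\le1+\varepsilon\le2$, the numbers involved never exceed $\max\mathcal D$. In both cases, Lemma~\ref{lem:ratio} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:dp}
In time polynomial in the encoding lengths of the instance and of $\mathcal D$, one can compute a set of spanners that contains, for every $S$ with $\tilde f(S)<\infty$, some $S'$ with $f_1(S')\le f_1(S)$ and $f_2(S')\le\tilde f(S)$.
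\end{lemma}
\begin{proof}
A finite estimated stretch has the form $\theta=d/c_2(e)$ with $d\in\mathcal D$ and $e\in E$. For each such $\theta$ we compute a cheapest $S'$ with $\tilde f(S')\le\theta$, if one exists. By Lemma~\ref{lem:est}, these sets are as required.

For every node $x$ and all tables $I,O$ at $x$, we store a cheapest subset of $E_x$ with two properties. First, its inner table at $x$ is $I$. Second, if the outer tables below $x$ are computed by \eqref{eq:tables} from $O_x=O$, then every leaf $e=uv$ below $x$ satisfies $\min\{I_e(u,v),O_e(u,v)\}\le\theta c_2(e)$.

At a leaf there are two subsets to try. At an inner node we try all $I_y,I_z$ with $(I_y\oplus I_z)_x=I$. Together with $O$ they determine $O_y$ and $O_z$, and we unite the subsets stored for $(y,I_y,O_y)$ and $(z,I_z,O_z)$. This is optimal, because the two choices are independent once the tables are fixed. The answer is stored at the root. There are at most $(|\mathcal D|+1)^{(w+1)^2}$ tables per node. \qed
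\end{proof}

Whenever $\mathcal D$ satisfies Lemma~\ref{lem:est}(i), we obtain $\YN$ by evaluating the spanners of Lemma~\ref{lem:dp} and discarding dominated points. A planar convex hull computation then gives $\YX$. The choice $\mathcal D=[c_2(E)]$ and the choice in Lemma~\ref{lem:est}(ii) prove the two parts of Theorem~\ref{thm:tw}.

Now let $\mathcal G$ be as in Theorem~\ref{thm:main}(a). Each necklace or twisted ladder is a minor of the next larger one, and all are degree-3 bounded. So for some $k$, no graph in $\mathcal G$ has an $\mathsf N_k$-minor or a $\mathsf T_k$-minor. By Lemma~\ref{lem:cycles}, these graphs have bounded treewidth and polynomially many cycles. The cycles can be listed in time polynomial in their number and the size of the graph \cite{RT}. Hence we can compute a set $\mathcal D$ as in Lemma~\ref{lem:est}(i) in polynomial time, and Theorem~\ref{thm:main}(a) follows.

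For the diMSp, the leaves are the arcs, and the inner table of a leaf has a finite entry only in the direction of its arc. In Lemma~\ref{lem:est}(i), we use the arcs and the directed paths that lie on a cycle of the underlying graph. Nothing else changes.

\section{Conclusion}\label{sec:con}
On classes closed under topological minors, and assuming $\mathbf P\neq\mathbf{NP}$, the following are equivalent: $\YN$ has polynomial size, $\YX$ has polynomial size, MSp is in \textbf{OP}, and \MSpX{} is in \textbf{OP}. Each of them holds exactly if the class omits some necklace and some twisted ladder.

Our reductions use costs and lengths that are large and independent of each other. We do not know the corresponding classification for unit costs, or for costs that equal the lengths. We also leave open whether necklaces can have $2^{\Omega(|V|)}$ extreme points, as Theorem~\ref{thm:intr} gives only $2^{\Omega(\sqrt{|V|})}$.

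\end{document}
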